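# MULTIPLIER METHODS IN NONLINEAR OPTIMAL CONTROL WITHOUT NORMALITY OR A GOOD INITIAL MULTIPLIER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The method of multipliers is studied near an arc which satisfies the classical sufficient conditions for a strong minimum. Normality is not assumed. Controls are bounded, and the subproblems are solved exactly over relaxed controls. With a large enough bounded penalty and steps of divergent sum, the multipliers converge from every square integrable initial estimate. If the data are $C^4$ in the unknowns and $\alpha$-Hölder in time, the tail of the weighted series of squared errors is $O(S_q^{-\alpha})$, where $S_q$ is the sum of the steps taken. This rate is proved for Rupp's implicit iteration, with mixtures of arcs allowed, and for the explicit iteration with a fixed penalty and steps tending to zero. The exponent is best possible for every $\alpha$.

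**1. Introduction.** We wish to minimize

$$I=g(b)+\int_{T^1}^{T^2}L(b,t,x(t),u(t))\,dt$$

under the constraints

$$\dot x=f(b,t,x,u),\qquad x(T^s)=X^s(b),\quad s=1,2.$$

The method of Hestenes [8] replaces the differential equation by a multiplier term and a quadratic penalty. After each minimization, the multiplier is corrected by a multiple $\xi_q$ of the residual $\dot x-f$.

Rupp [15, Theorem 4.1] considered an arc which satisfies the classical sufficient conditions with a multiplier $p_0$. He proved that the computed arcs converge in mean square when the initial multiplier is uniformly close to $p_0$ and the steps lie in a suitable interval. His estimate of the speed is that the squared errors are summable. He obtained convergence of the multipliers for normal arcs.

We keep his sufficient conditions, confine the controls to a ball about the optimal control, and prove the following without normality.

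(a) The initial multiplier may be any element of $L^2$. The penalty and the neighborhood in which one minimizes do not depend on it. The multipliers converge, and do so uniformly if the first one is bounded (Theorem 4.1(i)).

(b) For data which are $C^4$ in $(b,x,u)$ and $\alpha$-Hölder in $t$, the weighted series of squared errors has tail $O(S_q^{-\alpha})$ (Theorem 4.1(ii)). This holds for Rupp's implicit relation, which is always solvable by mixtures of arcs. It also holds for the explicit method with a fixed penalty and steps tending to zero, however slowly. For $C^4$ data and steps bounded below, the implicit iterates have error $O(1/q)$ in both the arc and the multiplier (Theorem 6.1).

(c) The exponent cannot be improved for any $\alpha$. In particular, polynomial data do not give geometric convergence. The explicit method may have no power rate for the tail if its steps have a positive limit (§5).

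The constants in (b) depend on the sequence of iterates. We do not decide whether (b) holds for the explicit method with an exactly constant step.

Later convergence theory generally assumes regular constraints or a good initial multiplier. Ito and Kunisch [9] treat regular constraints in Hilbert space. Hager [6] gives error estimates for multiplier approximations of control problems, and Dontchev, Hager, Poore and Yang [3] work under controllability. The recent fixed penalty analysis [12] assumes independent constraint gradients. In finite dimensions, Fernández and Solodov [4] and Izmailov, Kurennoy and Solodov [10] need no constraint qualification, but they start near a multiplier which is second order sufficient or noncritical. Rockafellar [14] derives the method locally from the proximal point algorithm. With a distant start and an abnormal arc, the limiting multiplier may fail the strict forms of the Weierstrass, Legendre and Jacobi conditions. That is the case which (b) has to cover.

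Several of our devices are known. Theorem 3.1 is proved by the indirect method of Hestenes [7], and (4.4) is a form of Rupp's Lemma 4.1. That proximal and Fejér monotone sequences approach their limit along normal directions is shown by Rockafellar [13] and by Bauschke, Krishan Lal and Wang [1]. The new ingredient is Lemma 4.1. It says, in effect, that a sequence which converges too slowly would also approach along a tangent direction.

**2. Hypotheses and notation.** Let $b_0,x_0(t),u_0(t)$ satisfy the constraints, with $u_0$ continuous. Rescale time to $[0,1]$, absorb $g$ into $L$, and replace $b,u,x$ by $b_0+b$, $u_0+u$ and

$$x_0+x+(1-t)[X^1(b_0+b)-X^1(b_0)]+t[X^2(b_0+b)-X^2(b_0)].$$

The time derivative of the added terms is absorbed into $f$, so this substitution does not change the residual. The given arc is now zero, and the end conditions are $x(0)=x(1)=0$.

We write $y=(b,x)$ and denote the new data by $L(t,y,u)$ and $f(t,y,u)$. Then $f(t,0,0)=0$, and we may suppose that $L(t,0,0)=0$. Controls take values in a closed ball $U$ about the origin, of any positive radius. The data and their $(y,u)$-derivatives of order at most two are continuous near $[0,1]\times\{0\}\times U$. Primes denote $(y,u)$-derivatives, a superscript $0$ means evaluation at $y=0,u=0$, and $K$ is a constant which may change from line to line.

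Ordinary minimizers need not exist, so we admit relaxed controls. We represent them as measurable functions $u(t,\omega)$ on $[0,1]^2$, and $\iint$ denotes integration over this square. An ordinary control is one which is independent of $\omega$. Let $X$ be the Hilbert space of triples $a=(b,x,u)$ with $x\in H_0^1$ and

$$\|a\|^2=|b|^2+\int_0^1|\dot x|^2dt+\iint|u|^2 .$$

Note that $|y(t)|\le\|a\|$. For other functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The class $\mathfrak A_\delta$ consists of the arcs $a\in X$ with $|b|\le\delta$, $|x(t)|\le\delta$ and $u\in U$. Put

$$G(a)=\dot x-\int_0^1f(t,y,u)\,d\omega,\qquad Aa=\dot x-f_y^0y-\int_0^1f_u^0u\,d\omega,$$

$$J(a,p,c)=\iint L(t,y,u)+\langle p,G(a)\rangle+\tfrac c2\|G(a)\|^2 .$$

Let $H(t,y,u,p)=pf-L$. A *Lagrange multiplier* is a $C^1$ function $p$ with $\dot p=-H_x^0$, $H_u^0=0$ and $\int H_b^0dt=0$. The corresponding homogeneous system is

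$$\dot z+zf_x^0=0,\qquad zf_u^0=0,\qquad \int_0^1zf_b^0\,dt=0 .$$

Its solutions form a finite dimensional space $\mathfrak Z$, and normality means $\mathfrak Z=0$. Let $P$ be the orthogonal projection of $L^2$ onto $\mathfrak Z$.

For a Lagrange multiplier $p$, integration by parts gives

$$J(a,p,0)=\iint\Phi_p,\qquad \Phi_p=-H(t,y,u,p(t))+H_y(t,0,0,p(t))\,y .$$

The function $\Phi_p$ and its gradient vanish at $(y,u)=0$. Subtracting the formulas for two Lagrange multipliers yields the second of the estimates

$$\|G(a)\|\le K\|a\|,\qquad \|PG(a)\|\le K\|a\|^2 . \tag{2.1}$$

The second variation is $I_2(v,p)=\iint\Phi_p''(t,0,0)[v,v]$ for $v\in X$.

We assume throughout the following form of the criteria in [15, §2].

(2.2) *First order conditions.* There is a Lagrange multiplier $p_0$.

(2.3) *Weierstrass condition.* For some $\kappa_0>0$, one has $-H(t,0,u,p_0(t))\ge\kappa_0|u|^2$ on $[0,1]\times U$.

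(2.4) *Second variation.* $I_2(v,p_0)>0$ for each ordinary $v\ne0$ with $Av=0$.

The next hypothesis is needed only for the power rates.

(2.5) *Regularity.* The $(y,u)$-derivatives of $L$ and $f$ of order at most four are continuous. Those of orders $0,1,2$ are uniformly Hölder in $t$ with exponent $\alpha\in(0,1]$.

It is enough that the original data have this regularity, with $g,X^s\in C^4$. Indeed, $H_u=0$ along the arc and $H_{uu}$ is nonsingular there, so $u_0$ and $\dot x_0$ are $\alpha$-Hölder.

**Lemma 2.1.** *Let $\Phi(t,y,u)$ have continuous $(y,u)$-derivatives up to order two. Suppose that $\Phi$ and its gradient vanish at $(y,u)=0$, and that $\Phi(t,0,u)\ge0$ for $u\in U$. Let $a_i$ be arcs with $0<\|a_i\|\to0$ and $a_i/\|a_i\|\to v$ weakly in $X$. Then $G(a_i)/\|a_i\|\to Av$ weakly, and*

$$\liminf\|a_i\|^{-2}\iint\Phi(t,y_i,u_i)\ge\tfrac12\iint\Phi''(t,0,0)[v,v].$$

Write $\epsilon=\|a_i\|$. The first assertion holds because $G(a_i)/\epsilon$ is bounded in $L^2$, while $G(a_i)-Aa_i=O(\epsilon^2)$ in $L^1$.

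For the second, let $E=\{|u_i|>\epsilon^{1/2}\}$. Then $|E|\le\epsilon$ and $\iint_E|u_i|\le\epsilon^{3/2}$. On $E$ use $\Phi\ge-K|y|(|y|+|u|)$, and off $E$ use Taylor's formula. With $w_i=(y_i,u_i1_{E^c})/\epsilon$, this gives

$$\epsilon^{-2}\iint\Phi\ge\tfrac12\iint\Phi''(t,0,0)[w_i,w_i]-o(1).$$

The first component of $w_i$ converges uniformly, and the second weakly, to the corresponding component of $v$. Since $\Phi_{uu}(t,0,0)\ge0$, weak lower semicontinuity completes the proof.

**3. A growth theorem and the subproblems.** In this section we fix the neighborhood and the least penalty, and we describe the minimizers of $J$.

**Theorem 3.1.** *There are positive constants $\delta,C,\kappa$ such that*

$$J(a,p_0,C)\ge\kappa\|a\|^2\qquad(a\in\mathfrak A_\delta). \tag{3.1}$$

If this fails, there are $a_i\in\mathfrak A_{1/i}$ with $J(a_i,p_0,i)<\|a_i\|^2/i$. By (2.3), $\Phi_{p_0}\ge\frac12\kappa_0|u|^2-K|y|^2$. Also $\|a\|^2\le K(\|G(a)\|^2+\|u\|^2+\|y\|_\infty^2)$. Hence, for large $i$,

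$$\|a_i\|^2+i\|G(a_i)\|^2\le K\|y_i\|_\infty^2 .$$

Thus $\|a_i\|\to0$, and a subsequence of $a_i/\|a_i\|$ has a weak limit $v$ whose $y$-component is not zero. Lemma 2.1 gives $Av=0$ and $I_2(v,p_0)\le0$. Averaging the control of $v$ over $\omega$ preserves $Av$ and does not increase $I_2$. This contradicts (2.4), and the theorem follows.

From now on $\delta,C,\kappa$ are any constants for which (3.1) holds, and $\mathfrak A=\mathfrak A_\delta$.

The quantities $G(a)$, $J$ and $\|a\|$ depend on $u$ only through the laws $\nu_t$ of $u(t,\cdot)$. Every measurable family of probability measures on $U$ arises in this way [11, Lemma 3.22]. These families form a compact metrizable space under weak convergence of the measures $dt\,\nu_t(du)$ [16, Chapter IV]. Identify arcs having the same $y$ and $\nu$, and use this topology together with uniform convergence of $y$.

Each set $\{a\in\mathfrak A:\|\dot x\|\le N\}$ is then compact. On it, $\iint L$ is continuous and $G$ is weakly continuous. Consequently $J(\cdot,p,c)$ has compact sublevel sets, and attains its minimum, for every $p\in L^2$ and $c>0$.

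**Lemma 3.1.** *Let $\|p\|\le N$ and $C\le c\le N$, and let $a$ minimize $J(\cdot,p,c)$ on $\mathfrak A$. Put $\pi=p+cG(a)$ and $\hat p=p_0+P(p-p_0)$. Then $u(t,\omega)$ maximizes $H(t,y(t),\cdot,\pi(t))$ on $U$ almost everywhere, and*

$$\|\pi-\hat p\|_\infty+\|p-\hat p\|\le K\|a\|. \tag{3.2}$$

*If $\|a\|<\delta$, then also $\|\pi-\hat p\|_{H^1}\le K\|a\|$. The constant $K$ depends on $N$, but not on $p,c,a$.*

Since $J(a,p,c)\le J(0,p,c)=0$, the norms of $G(a)$, $\dot x$ and $\pi$ are bounded.

Suppose the maximum condition fails. Then some fixed $w\in U$ increases $H$ by at least $\theta>0$ on a set of positive measure. Choose a subset $F$ of positive measure on which $\omega$ stays in an interval of length $1/j$. Replacing $u$ by $w$ on $F$ changes $J$ by at most $-\theta|F|+K|F|/j$. This is negative for large $j$, a contradiction.

Next let $\eta\in H_0^1$ and $|\eta|\le\delta$. The derivative of $J$ in the direction $\eta-x$ is nonnegative, so $\langle\pi,\dot\eta\rangle\ge-K$. Hence the total variation of $\pi$, and then $\|\pi\|_\infty$, is bounded. This proves (3.2) when $\|a\|\ge\delta$.

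If $\|a\|<\delta$, the bounds on $b$ and $x$ are inactive. Therefore $\dot\pi=-\int H_x\,d\omega$ and $\iint H_b=0$ along $a$. Moreover

$$|H_u(t,0,0,\pi)|\le K(|y|+|u|).$$

This follows from $H_u=0$ where $u$ is interior to $U$, and from the boundedness of $\pi$ elsewhere. Thus $z=\pi-p_0$ satisfies

$$\|\dot z+zf_x^0\|+\|zf_u^0\|+\Big|\int zf_b^0dt\Big|\le K\|a\|.$$

The left side is a seminorm on $H^1$ with kernel $\mathfrak Z$. After $\|z\|$ is added, it dominates the $H^1$ norm. As $H^1$ is compactly embedded in $L^2$, the seminorm dominates $\|z-Pz\|_{H^1}$. Finally, $\pi-\hat p=z-Pz+cPG(a)$, and (2.1) gives the remaining assertions.

**4. The algorithm.** Let $\xi_q>0$ be bounded, and suppose that

$$S_q=\xi_1+\dots+\xi_{q-1}\to\infty .$$

Starting from $p_1\in L^2$, set

$$p_{q+1}=p_q+\xi_qG_q,\qquad G_q=\int G(a)\,dm_q(a), \tag{4.1}$$

where $m_q$ is a probability measure on $\mathfrak A$ chosen in one of two ways.

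*Implicit form.* The measure $m_q$ is carried by the minimizers of $J(\cdot,p_{q+1},C)$. In this case we put $c_q=C+\xi_q$.

*Explicit form.* The measure $m_q$ is the unit mass at a minimizer of $J(\cdot,p_q,c_q)$, where $c_q$ is bounded and $c_q\ge C+\xi_q$.

The implicit form with a unit mass is relation (4.3) of [15]. In Rupp's local setting the iterates have both forms. The error is measured by

$$s_q=\int\|a\|^2dm_q(a),\qquad R_q=\sum_{j\ge q}\xi_js_j .$$

Averaging with respect to $m_q$ and $\omega$ produces a single ordinary arc whose squared error is at most $s_q$.

**Theorem 4.1.** *Assume (2.2)–(2.4), and let $p_1\in L^2$ be arbitrary. Either form of the algorithm can be continued indefinitely, and every resulting sequence has the following properties.*

(i) *One has $R_1\le\|p_1-p_0\|^2/(2\kappa)$, and $p_q$ converges in $L^2$ to a Lagrange multiplier $p^*$. The convergence is uniform if $p_1$ is bounded.*

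(ii) *Assume also (2.5). In the explicit form, assume that $c_q$ is constant and $\xi_q\to0$. Then*

$$R_q=O(S_q^{-\alpha}). \tag{4.2}$$

When the steps are bounded below, (i) gives Rupp's conclusion $s_q\to0$. Part (ii) rests on the next lemma, whose proof occupies §7.

**Lemma 4.1.** *Assume (2.2)–(2.5). Let $c\ge C$, and let $p^*$ be a Lagrange multiplier with $J(\cdot,p^*,c)\ge0$ on $\mathfrak A$. Suppose that $0<\rho_k\to0$, that $(p^k-p^*)/\rho_k\to e\in\mathfrak Z$ in $L^2$, and that $J(\cdot,p^k,c)$ has a minimizer $a^k$ with*

$$\|a^k\|^2=o(\rho_k^{1+1/\alpha}).$$

*Then for each $\theta>0$ there is $M>0$ such that*

$$\langle e,G(a)\rangle+\theta\|a\|^2+MJ(a,p^*,c)\ge0\qquad(a\in\mathfrak A). \tag{4.3}$$

We first show that the iterates exist. For the explicit form this was done in §3. For the implicit form, let $\Theta(p)=\min J(\cdot,p,C)$, a continuous concave function. Let $p_{q+1}$ maximize $\Theta(p)-\|p-p_q\|^2/(2\xi_q)$. Then $z=(p_{q+1}-p_q)/\xi_q$ is a supergradient of $\Theta$ at $p_{q+1}$.

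Let $\mathfrak M$ be the compact set of minimizers of $J(\cdot,p_{q+1},C)$. We use Danskin's argument. Given $w\in L^2$ and $\lambda>0$, a minimizer $a_\lambda$ for $p_{q+1}+\lambda w$ satisfies

$$\lambda\langle w,G(a_\lambda)\rangle\le\Theta(p_{q+1}+\lambda w)-\Theta(p_{q+1})\le\lambda\langle w,z\rangle .$$

As $\lambda\to0$, these arcs have a cluster point $a\in\mathfrak M$ with $\langle w,G(a)\rangle\le\langle w,z\rangle$. The means of $G$ over probability measures on $\mathfrak M$ form a convex, weakly compact set, and we have shown that $z$ cannot be separated from it. Hence $m_q$ exists. Conversely, every such mean is a supergradient, so the implicit form always generates the proximal point sequence of $\Theta$.

We turn to (i). For every $p\in L^2$,

$$\|p_q-p\|^2-\|p_{q+1}-p\|^2\ge2\xi_q\int J(a,p,c_q-\xi_q)\,dm_q . \tag{4.4}$$

In the explicit form, the left side equals $2\xi_q[J(a,p,c_q-\xi_q)-J(a,p_q,c_q)]$. In the implicit form, it equals

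$$2\xi_q\int[J(a,p,C)-J(a,p_{q+1},C)]\,dm_q+\xi_q^2\|G_q\|^2 .$$

Minimum values of $J$ are nonpositive, so (4.4) holds in both cases.

Take $p=p_0$ and apply (3.1). It follows that $\|p_q-p_0\|$ is nonincreasing and that $R_1$ has the stated bound. By (2.1), $\|P(p_{q+1}-p_q)\|\le K\xi_qs_q$. Hence $\hat p_q=p_0+P(p_q-p_0)$ converges to a Lagrange multiplier $p^*$, with $\|\hat p_q-p^*\|\le KR_q$.

Among the minimizers carrying $m_q$, choose $a_q$ with $\|a_q\|^2\le s_q$. Since $\|p_{q+1}-p_q\|\le Ks_q^{1/2}$, Lemma 3.1 gives $\|p_q-\hat p_q\|\le Ks_q^{1/2}$ in either form. The numbers

$$\|p_q-\hat p_q\|^2=\|p_q-p_0\|^2-\|\hat p_q-p_0\|^2$$

converge, and $\liminf s_q=0$ because $S_q\to\infty$. So their limit is zero, and $\rho_q=\|p_q-p^*\|\to0$. We also have

$$\rho_q\le K(s_q^{1/2}+R_q),\qquad R_q\le K\rho_q . \tag{4.5}$$

The second estimate comes from summing (4.4) from $q$ onward with $p=p_0$.

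For uniform convergence, write

$$p_{q+1}=(1-\lambda_q)p_q+\lambda_q\pi_q,\qquad \lambda_q=\xi_q/c_q,\quad \pi_q=p_q+c_qG_q .$$

Here $\pi_q$ is the $m_q$-mean of the functions $\pi$ of Lemma 3.1. Thus $\|\pi_q-p^*\|_\infty\le K(s_q^{1/2}+R_q)$, and

$$\|p_{q+1}-p^*\|_\infty^2\le(1-\lambda_q)\|p_q-p^*\|_\infty^2+K\lambda_q(s_q+R_q^2).$$

Since $\sum\lambda_q=\infty$, $\sum\lambda_qs_q<\infty$ and $R_q\to0$, the left side tends to zero when $p_1$ is bounded. This establishes (i).

For (ii), let $c=C$ in the implicit form and $c=c_q$ in the explicit form. Passing to the limit in the minimizing property of $a_q$, along indices with $s_q\to0$, shows that $J(\cdot,p^*,c)\ge0$. In both forms $c_q-\xi_q\to c$. Summing (4.4) with $p=p^*$, and using (2.1) and (4.5), we obtain

$$2\sum_{j\ge q}\xi_j\int J(a,p^*,c)\,dm_j\le\rho_q^2+o(R_q)=o(\rho_q). \tag{4.6}$$

We claim that, for some $\kappa_1>0$ and all large $q$,

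$$s_q\ge\kappa_1\rho_q^{1+1/\alpha}. \tag{4.7}$$

If not, there is a subsequence with $\rho_k>0$ and $s_k=o(\rho_k^{1+1/\alpha})$. Since $\alpha\le1$, we have $s_k^{1/2}=o(\rho_k)$. Thus $p_k-\hat p_k$ and $p_{k+1}-p_k$ are $o(\rho_k)$. As $\mathfrak Z$ is finite dimensional, we may suppose that $(p_k-p^*)/\rho_k$ and $(p_{k+1}-p^*)/\rho_k$ converge to the same unit vector $e\in\mathfrak Z$.

Lemma 4.1 now applies to the arcs $a_k$. Integrate (4.3) against $\xi_jm_j$ and sum over $j\ge k$. By (4.6),

$$\langle e,p^*-p_k\rangle+\theta R_k+o(\rho_k)\ge0 .$$

Division by $\rho_k$ gives $-1+K\theta\ge0$, with $K$ as in (4.5). This is false for small $\theta$, so (4.7) holds.

By (4.5) and (4.7), $R_q-R_{q+1}\ge\kappa_2\xi_qR_q^{1+1/\alpha}$ for large $q$, with $\kappa_2>0$. Unless $R_q$ is eventually zero, convexity gives

$$R_{q+1}^{-1/\alpha}-R_q^{-1/\alpha}\ge\kappa_2\xi_q/\alpha .$$

Summation yields (4.2), and the proof is complete.

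**5. Examples.** The first example shows that (4.2) is sharp for each $\alpha$ and each admissible choice of steps. With $U=[-1,1]$, minimize

$$\int_0^1[(1+t^\alpha)u^2+u^4]\,dt\quad\text{subject to}\quad\dot x=-u^2,\quad x(0)=x(1)=0 .$$

Conditions (2.2)–(2.5) hold with $p_0=0$. For the constant multiplier $p=-1-d$,

$$J=\iint[(t^\alpha-d)u^2+u^4]+\tfrac c2\|G\|^2 .$$

The mean of $G$ is $\sigma=\iint u^2$, so the best state makes $G\equiv\sigma$. What remains is strictly convex in $u^2$. For small $d>0$, the bounds defining $\mathfrak A$ are inactive, and the minimizers are given by

$$u^2=\tfrac12(d-c\sigma-t^\alpha)_+,\qquad \sigma=\frac{\alpha}{2+2\alpha}(d-c\sigma)^{1+1/\alpha}.$$

The explicit iterates are therefore constants $p_q=-1-d_q$, with $d_{q+1}=d_q-\xi_q\sigma_q>0$. When $c_q=C+\xi_q$ they are also the implicit iterates, because $d_q-c_q\sigma_q=d_{q+1}-C\sigma_q$.

One has $d_q\to0$ and $d_{q+1}^{-1/\alpha}-d_q^{-1/\alpha}\sim\xi_q/(2+2\alpha)$. Hence

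$$R_q\ge\|p_q-p^*\|=d_q\sim\Big(\frac{2+2\alpha}{S_q}\Big)^{\alpha},\qquad s_q\ge\sigma_q\ge K^{-1}S_q^{-1-\alpha}$$

for large $q$. The limit $p^*=-1$ fails the strengthened Legendre condition at the single time $t=0$. For $\alpha=1$ the data are polynomials.

The second example concerns the restriction on the explicit steps. Minimize $\int u^2dt$ subject to $\dot x=-(b,b^2)$ and $x(0)=x(1)=0$, where $b$ is a scalar. The hypotheses hold with $p_0=0$ and $\alpha=1$. Fix $c>C$ and $0<\xi<c-C$.

For a constant multiplier $p=(p',p'')$, a minimizer has $x=0$ and $u=0$, and its parameter minimizes

$$p'b+\tfrac12zb^2+\tfrac c2b^4,\qquad z=2p''+c .$$

When $z>0$, a number $b\in[-\delta,\delta]$ with $p'=-zb-2cb^3$ is the unique minimizer. Prescribe

$$b_q=\frac{(-1)^q}{(q+N)^{1/2}\log(q+N)},\qquad \lambda_q=-\frac{b_{q+1}}{b_q}.$$

Starting from $z_1=\xi/2$, define

$$\xi_q=\frac{(1+\lambda_q)z_q+2c(1+\lambda_q^3)b_q^2}{1-2\lambda_qb_q^2},\qquad z_{q+1}=z_q+2\xi_qb_q^2 .$$

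Substitution shows that $p_q'=-z_qb_q-2cb_q^3$ and $p_q''=(z_q-c)/2$ obey (4.1).

As $N\to\infty$, $\lambda_q\to1$ uniformly and $\sum b_q^2\to0$. So for large $N$ the steps converge, and all lie in any prescribed neighborhood of $\xi$. Nevertheless $R_q$ is of exact order $1/\log q$. The oscillation used here resembles that of gradient descent at its stability limit [2].

**6. Estimates for individual iterates.** We next pass from the tail $R_q$ to single terms.

**Theorem 6.1.** *Under the hypotheses of Theorem 4.1(ii), there is a constant $K$ such that for every large $q$ some $j\le q$ satisfies*

$$s_j\le KS_q^{-1-\alpha},\qquad\|p_j-p^*\|\le KS_q^{-\alpha}. \tag{6.1}$$

*In the implicit form one may take $j=q$.*

Let $k$ be the first index with $S_k\ge S_q/2$. For large $q$ we have $\xi_k+\dots+\xi_q\ge S_q/3$, while $R_k\le KS_q^{-\alpha}$. So the first estimate holds for some $j$ between $k$ and $q$. The second then follows from (4.5), since $(1+\alpha)/2\ge\alpha$.

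In the implicit form, (4.4) with $p=p^*$ shows that $\rho_q$ is nonincreasing. Hence $\rho_q=O(S_q^{-\alpha})$. We now use an estimate of Güler [5, §2]. If $z_i$ is the proximal point sequence of a closed proper convex function on a Hilbert space, with steps $\lambda_i$, and $z^*$ is a minimizer, then

$$\frac{\|z_n-z_{n-1}\|}{\lambda_n}\le\frac{\|z_0-z^*\|}{\lambda_1+\dots+\lambda_n}.$$

Since $\Theta\le0=\Theta(p^*)$, this gives $\|G_q\|\le3\rho_k/S_q\le KS_q^{-1-\alpha}$. Finally, by (3.1),

$$\kappa s_q\le\int J(a,p_0,C)\,dm_q\le\langle p_0-p_{q+1},G_q\rangle\le K\|G_q\| ,$$

which finishes the proof.

Both exponents in (6.1) are attained in the first example of §5. For $C^4$ data, the explicit form with steps proportional to $1/\log(q+2)$ produces an arc with error $O(q^{-1}\log q)$ among its first $q$ iterates. The whole sequence of arcs then converges, because $s_q\le R_q/\xi_q\to0$.

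A start near $p_0$ gives geometric convergence. We record this analogue of the finite dimensional result of [4] for comparison.

**Theorem 6.2.** *Assume (2.2)–(2.4). If $\|p_1-p_0\|$ is sufficiently small, then in either form $\|p_q-p^*\|^2+R_q\le Ke^{-S_q/K}$ for some $K$.*

Indeed, $\|p^*-p_0\|\le\|p_1-p_0\|$, so (2.1) and (3.1) give $J(a,p^*,C)\ge\frac12\kappa\|a\|^2$. By (4.4), $\rho_q^2-\rho_{q+1}^2\ge\kappa\xi_qs_q$, and hence $\kappa R_q\le\rho_q^2$. Now (4.5) gives $\rho_q^2\le Ks_q$ for large $q$. Therefore $\rho_{q+1}^2\le(1-\xi_q/K)\rho_q^2$, as required.

**7. Auxiliary lemmas.** It remains to prove Lemma 4.1. We begin with a standard embedding of Nikol'skii type.

**Lemma 7.1.** *Let $\Psi\ge0$ satisfy $\int_0^1\Psi\,dt\le N$ and*

$$\int_0^{1-\tau}|\Psi(t+\tau)-\Psi(t)|\,dt\le N\tau^\alpha\qquad(0<\tau<1).$$

*Then $\iint_F\Psi\le6N|F|^\alpha$ for every measurable $F\subset[0,1]^2$.*

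We may assume $|F|>0$. Divide $[0,1]$ into equal intervals of length $\tau\in[|F|/2,|F|]$, and let $\bar\Psi$ be the step function of the averages of $\Psi$. Then $\int|\Psi-\bar\Psi|\,dt\le2N\tau^\alpha$. The least value of $\bar\Psi$ is at most $N$, and its total variation is at most $N\tau^{\alpha-1}$. Thus $\bar\Psi\le2N\tau^{\alpha-1}$, and the estimate follows.

For the rest of the section, assume the hypotheses of Lemma 4.1. Put

$$h(t,u)=-H(t,0,u,p^*(t)),\qquad\gamma(t,u)=-e(t)f(t,0,u),$$

$$B(v)=I_2(v,p^*)+c\|Av\|^2,\qquad Q(v)=I_2(v,p^*+e)-I_2(v,p^*).$$

The zero arc minimizes $J(\cdot,p^*,c)$. Hence $h\ge0$ by Lemma 3.1. Also $B\ge0$, first for variations with bounded control and then on $X$ by density.

Define the seminorm $|w|_t=(h_{uu}(t,0)[w,w])^{1/2}$ and the trilinear form $\Gamma_t=h_{uuu}(t,0)$. For a unit vector $w$, the inequality $h\ge0$ gives

$$\tfrac12|w|_t^2+\tfrac16\lambda\Gamma_t[w,w,w]+K\lambda^2\ge0$$

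for small $|\lambda|$, and for all real $\lambda$ once $K$ is enlarged. So $|\Gamma_t[w,w,w]|\le K|w|_t|w|^2$ for all $w$. Polarizing on unit vectors and rescaling, we obtain

$$|\Gamma_t[u,w,w]|\le K\big(|u|_t|w|^2+|w|_t|u||w|\big). \tag{7.1}$$

The next lemma treats the three ways in which $p^*$ can be degenerate for small arcs.

**Lemma 7.2.** (a) *If $w\in U$ and $h(t_0,w)=0$, then $\gamma(t_0,w)\ge0$.*

(b) *If $|w|_{t_0}=0$, then $\gamma_{uu}(t_0,0)[w,w]\ge0$.*

(c) *If $v\in X$ and $B(v)=0$, then $Q(v)\ge0$.*

Fix $v=(\zeta,\mu)$ with $B(v)=0$, where $\zeta$ is the $y$-component and $\mu$ the control. For (a) and (b), take $v=0$. Constants may depend on $v$ but not on $k$. We omit the index $k$, writing $a=(y,u)$ for $a^k$, and we let $\pi,\hat p$ be as in Lemma 3.1.

Choose $\varepsilon>0$ so that, with $\ell=\varepsilon^{1/\alpha}$,

$$\varepsilon=o(\rho),\qquad\|a\|^2\le\varepsilon\ell\le\varepsilon^2 .$$

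By (3.2) and the finite dimension of $\mathfrak Z$, we have, uniformly in $t$,

$$|y|\le\varepsilon,\qquad\pi=p^*+\rho e+o(\rho). \tag{7.2}$$

*The maximized Hamiltonian.* The following estimate plays the part of the second Erdmann condition. Put

$$\psi(t,w)=H(t,y(t),w,\pi(t))-H(t,y(t),0,\pi(t)),\qquad\Psi(t)=\max_{w\in U}\psi(t,w).$$

Then $\Psi(t)=\psi(t,u(t,\omega))$ almost everywhere. Since $\hat p$ is a Lagrange multiplier,

$$\psi_w(t,0)=\Big(\int_0^1H_{uy}(t,\lambda y,0,\pi)\,d\lambda\Big)y+(\pi-\hat p)f_u^0 . \tag{7.3}$$

Thus $|\psi_w(t,0)|\le K\|a\|$, and $0\le\Psi\le K(\|a\|^2+|u|^2)$.

Let $\Delta$ denote the difference between the values at $t+\tau$ and at $t$, and set

$$D(t)=\|a\|\tau^\alpha+|\Delta x|+|\Delta(\pi-\hat p)| .$$

The $H^1$ estimate in Lemma 3.1 gives $\|D\|\le K\|a\|\tau^\alpha$. By (2.5) and (7.3), $|\Delta\psi_w(\cdot,0)|\le KD$ and $|\Delta\psi_{ww}|\le K(\tau^\alpha+D)$. Since $U$ is bounded,

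$$|\Delta\psi(\cdot,w)|\le K(D|w|+\tau^\alpha|w|^2).$$

Now $|\Delta\Psi|$ is at most the larger of these bounds for $w=u(t,\omega)$ and $w=u(t+\tau,\omega)$. Integration gives $\int|\Delta\Psi|\,dt\le K\|a\|^2\tau^\alpha$. By Lemma 7.1,

$$\iint_F\Psi\le K\varepsilon\ell\,|F|^\alpha . \tag{7.4}$$

*The same estimate for $v$.* Since $B\ge0$, the vector $v$ is in the kernel of the bilinear form of $B$. Testing with state variations shows that $Av\in H^1$. Testing with control variations gives

$$h_{uu}(t,0)\mu=\varphi(t),\qquad\varphi=H_{uy}(t,0,0,p^*)\zeta+c(Av)f_u^0 .$$

Hence, almost everywhere,

$$\Psi_0(t):=|\mu(t,\omega)|_t^2=\max_w\big(2\varphi(t)w-|w|_t^2\big),$$

and the maximum is attained at $w=\mu(t,\omega)$. Since $\|\Delta\varphi\|\le K\tau^\alpha$, the preceding argument applies and yields

$$\iint_F\Psi_0\le K|F|^\alpha . \tag{7.5}$$

*An exceptional set.* Apply (7.4) and (7.5) to sets of measure $\ell$, and apply Chebyshev's inequality to $u$. We obtain a set $E\subset[0,1]^2$ with $|E|\le3\ell$, outside which the maximum condition holds and

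$$|u|^2\le\varepsilon,\qquad\Psi\le K\varepsilon^2,\qquad\Psi_0\le K\varepsilon/\ell . \tag{7.6}$$

Off $E$ the control is interior, so $\psi_w(t,u)=0$. By (7.2), $\psi_{ww}=-h_{uu}+O(\rho)$. Therefore

$$\Psi=\psi(t,u)-\psi_w(t,u)u=\tfrac12|u|_t^2+\tfrac13\Gamma_t[u,u,u]+O(|u|^4+\rho|u|^2).$$

With (7.1) and (7.6), this gives $|u|_t^2\le K(\varepsilon^2+\rho\varepsilon)=o(\rho^2)$. Expand $h_{uu}(t,u)$ about $u=0$, and use (7.1) and (7.2) again. Uniformly off $E$, and for every vector $w$, we find

$$-H_{uu}(t,y,u,\pi)[w,w]\le|w|_t^2+\rho\gamma_{uu}(t,0)[w,w]+K|w|_t|u||w|+o(\rho)|w|^2 . \tag{7.7}$$

*Proof of (a) and (b).* Choose $(t,\omega)\notin E$ with $|t-t_0|\le4\ell$, and recall that $\ell^\alpha=\varepsilon$. In case (a),

$$-K\varepsilon^2\le-\psi(t,w)=h(t_0,w)+\rho\gamma(t_0,w)+o(\rho).$$

Division by $\rho$ gives $\gamma(t_0,w)\ge0$.

In case (b), the left side of (7.7) is nonnegative, while $|w|_t^2\le K\varepsilon$ and $|u|^2\le\varepsilon$. Hence $0\le\rho\gamma_{uu}(t_0,0)[w,w]+o(\rho)$, as required.

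*Proof of (c).* We remove the part of $\mu$ which lies on $E$. Let $\tilde v=(0,\eta,\mu1_E)$, where $\eta\in H_0^1$ is defined by

$$\dot\eta=\int_0^1f_u^0\mu1_E\,d\omega-\iint_Ef_u^0\mu .$$

Then $\tilde v\to0$ in $X$, and

$$\|\eta\|_\infty+\|A\tilde v\|_\infty\le K\iint_E|\mu|\le K\ell^{1/2}.$$

Put $v_1=v-\tilde v=(\zeta_1,\mu_1)$. Since $v$ is in the kernel of $B$, (7.5) gives

$$B(v_1)=B(\tilde v)\le\iint_E\Psi_0+K\ell\le K\varepsilon . \tag{7.8}$$

The functions $\zeta_1$ and $Av_1$ are uniformly bounded, and $\mu_1$ vanishes wherever $|u|^2>\varepsilon$. The second order necessary condition at the minimizer $a$ therefore gives

$$0\le-\iint H''(t,y,u,\pi)[v_1,v_1]+c\|G'(a)v_1\|^2 . \tag{7.9}$$

Strictly, one applies it to bounded truncations of $\mu_1$ and passes to the limit, using the boundedness of $\pi$.

We compare the right side of (7.9) with $B(v_1)+\rho Q(v_1)$. In the $yy$ and $yu$ blocks, use

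$$H''(t,y,u,\pi)=H''(t,0,0,p^*+\rho e)+O(|u|)+o(\rho).$$

As $\zeta_1$ is bounded, the resulting error is $O(\|a\|)+o(\rho)=o(\rho)$. In the $uu$ block, use (7.7). By (7.6),

$$\iint|\mu_1|_t|u||\mu_1|\le K(\varepsilon/\ell)^{1/2}(\varepsilon\ell)^{1/2}=K\varepsilon .$$

For the penalty term, the difference $d=G'(a)v_1-Av_1$ satisfies

$$|d(t)|\le K\int_0^1(|y|+|u|)(|\zeta_1|+|\mu_1|)\,d\omega .$$

Thus $\|d\|_{L^1}\le K\varepsilon$ and $\|d\|^2\le K\varepsilon$. Since $Av_1$ is bounded, $\|G'(a)v_1\|^2\le\|Av_1\|^2+K\varepsilon$.

Combining these estimates with (7.8), we obtain

$$0\le B(v_1)+\rho Q(v_1)+o(\rho)=\rho Q(v)+o(\rho).$$

So $Q(v)\ge0$, and Lemma 7.2 is established.

We can now prove Lemma 4.1. Fix $\theta>0$. First, there is $M_0>0$ such that

$$\gamma(t,u)+\tfrac12\theta|u|^2+M_0h(t,u)\ge0\quad\text{on }[0,1]\times U . \tag{7.10}$$

Otherwise the inequality fails with $M_0=i$ at points $(t_i,u_i)$, which we may suppose to converge to $(t_0,w)$. If $w\ne0$, then $h(t_0,w)=0$ and $\gamma(t_0,w)<0$, contrary to (a). If $w=0$, divide by $|u_i|^2$ and let $u_i/|u_i|\to w_0$ along a subsequence. Then $|w_0|_{t_0}=0$ and $\gamma_{uu}(t_0,0)[w_0,w_0]\le-\theta$, contrary to (b).

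Next, every $a\in\mathfrak A$ satisfies

$$J(a,p^k,c)\ge J(a^k,p^k,c)\ge\langle p^k-p^*,G(a^k)\rangle\ge-K\rho_k\|a^k\| .$$

It follows that

$$\rho_k^{-1}J(a,p^*,c)+\langle e,G(a)\rangle\ge-o(1)(1+\|a\|)$$

uniformly in $a$ as $k\to\infty$. So on any set of arcs bounded away from zero, (4.3) holds with $M=1/\rho_k$ for a suitable $k$.

Suppose, then, that (4.3) fails with $M=i$ at an arc $a_i$, for each $i$. By the last paragraph, $\|a_i\|\to0$. We may assume that $a_i/\|a_i\|$ converges weakly to some $v$. By (2.1), $J(a_i,p^*,c)\le K\|a_i\|^2/i$. Lemma 2.1, applied to $\Phi_{p^*}$, gives $B(v)=0$. Hence $Q(v)\ge0$ by (c).

In view of (7.10), Lemma 2.1 also applies to

$$\Phi=\Phi_{p^*+e}-\Phi_{p^*}+\tfrac12\theta|u|^2+M_0\Phi_{p^*}.$$

Together with weak lower semicontinuity of the penalty term, it yields

$$\liminf\frac{\langle e,G(a_i)\rangle+\frac12\theta\|a_i\|^2+M_0J(a_i,p^*,c)}{\|a_i\|^2}\ge\tfrac12\big[Q(v)+M_0B(v)\big]\ge0 .$$

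But for $i\ge M_0$ the quotient is less than $-\theta/2$, by the choice of $a_i$. This contradiction completes the proof of Lemma 4.1.
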